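# Incremental Minimum Spanning Trees: A Greedy Algorithm and a Short Proof

Claude

*Autonomous unpublished manuscript*

In the incremental minimum spanning tree problem, we are given a spanning tree $T^0$ of an undirected graph with $n$ nodes, $m$ arcs, and real arc costs, together with an integer $k\geqslant 0$. We seek a cheapest spanning tree with at most $k$ arcs outside $T^0$. Şeref, Ahuja, and Orlin proved that this problem can be solved in $O(m\alpha(m,n)+(n\log n)\alpha(n,n))$ time, counting each operation on costs as one step. We give a short proof of their theorem in the slightly stronger form known from the work of Gabow and Tarjan: one minimum spanning tree computation and $O(n\log n)$ additional time suffice. Our algorithm selects one arc at a time and never revises a choice. Its correctness follows from two arc exchanges and the fact that $\ell$ arcs have at most $2\ell$ endpoints.

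*Subject classifications:* networks/graphs: tree algorithms; analysis of algorithms.

## 1. Introduction

An incremental optimization problem asks for the best solution within a prescribed distance of a solution already in use. Şeref et al. (2009), motivated by railroad planning, studied six network problems from this point of view. Their principal result, Theorem 2.6 of their paper, concerns spanning trees, where distance is the number of new arcs. It states that the problem can be solved in $O(m\alpha(m,n)+(n\log n)\alpha(n,n))$ time, where $\alpha$ is the inverse Ackermann function. The proof relaxes the distance constraint, perturbs the costs so that their differences are distinct, and characterizes an optimal Lagrangian multiplier. It then locates this multiplier by an approximate binary search in an implicit matrix.

The closest earlier work is that of Gabow and Tarjan (1979, 1984) on finding a cheapest spanning tree, or matroid base, with a prescribed number of red elements. They prove that optimal solutions for successive numbers of red elements are linked by optimal swaps, and they compute the swaps by divide and conquer. For spanning trees, their 1984 algorithm takes $O(n\log n)$ time beyond the minimum spanning tree computation, so the bound that we prove is not new. Gusfield (1984) treats the same problem parametrically. Engel et al. (2017) prove that an optimal solution for one budget extends to the next, and they compute the sequence of exchanges with dynamic trees. Ma et al. (2026) prove a similar nestedness property for an upgrading problem and obtain an $O(kn^2)$ algorithm.

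These approaches first establish how the optimal tree changes as a budget or a multiplier varies. Reaching the required time bound then takes a second argument, which shows how to find the right multiplier or the right swaps quickly.

In this paper, we dispense with both steps by identifying directly an arc of the desired tree. Suppose that at least half of the arcs still to be chosen must be red. At each node, compare the cheapest red arc with the cheapest blue arc. At a node where the comparison is most favorable to red, the red arc belongs to an optimal tree. We contract it and repeat, reversing the roles of the colors whenever blue is in the majority.

To our knowledge, this rule and the counting argument behind it are new. Selecting a cheapest arc at a node goes back to Borůvka (1926), and our use of meldable heaps follows Cheriton and Tarjan (1976). Offsetting one exchange by another is a familiar device in the swap arguments cited above. The observation that only the initial tree and one minimum spanning tree are needed appears in Şeref et al. (2009) and, for two colors, in Gabow and Tarjan (1984); we prove the form that we use. The only results we take without proof are the running times of a minimum spanning tree algorithm and of two textbook data structures.

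In §2, we restate the problem in terms of colors, prove the selection rule, and derive the theorem. In §3, we comment on the scope of the method.

## 2. A Contraction-Based Algorithm

### 2.1. Incremental Minimum Spanning Tree Problem

Let $G=(N,A)$ be a connected undirected graph with $n\geqslant 2$ nodes and $m$ arcs. Loops belong to no tree, and we discard them. Each arc $e$ has a real cost $c(e)$; negative costs and ties are allowed. We identify a tree $T$ with its arc set and write $c(T)=\sum_{e\in T}c(e)$. As usual, an arithmetic operation or comparison on costs takes constant time.

**Definition 2.1 (Incremental Minimum Spanning Tree Problem).** Given a spanning tree $T^0$ of $G$ and an integer $k\geqslant 0$, call a spanning tree $T$ *incremental* if $|T\setminus T^0|\leqslant k$. Find an incremental tree of minimum cost.

Because a spanning tree has $n-1$ arcs, we may assume that $k\leqslant n-1$.

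By a *red-blue graph* we mean a loopless graph with arc costs, each arc colored red or blue, in which the arcs of either color alone connect all the nodes. Parallel arcs are allowed, and two parallel arcs form a cycle. A *$q$-tree* is a spanning tree with exactly $q$ red arcs. It is *optimal* if no $q$-tree costs less.

Let $H^0$ be the red-blue graph on $N$ that has a red copy of each arc of $A$ and a blue copy of each arc of $T^0$. Each copy has the cost of its original.

**Lemma 2.2.** *The graph $H^0$ has a $k$-tree, and ignoring the colors of an optimal $k$-tree gives a minimum cost incremental tree.*

*Proof.* Ignoring the colors of a $k$-tree gives a spanning tree of $G$ of the same cost, in which only the $k$ red arcs can lie outside $T^0$. Conversely, any incremental tree, such as $T^0$ itself, has at least $n-1-k$ arcs in $T^0$. Coloring exactly $n-1-k$ of these blue and all its other arcs red gives a $k$-tree of the same cost. ∎

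### 2.2. The Selection Rule

For each node $v$ of a red-blue graph with at least two nodes, let $r(v)$ be a cheapest red arc incident to $v$, and let $b(v)$ be a cheapest blue arc incident to $v$. Ties may be broken arbitrarily. Define the *gain* of $v$ as

$$g(v)=c(b(v))-c(r(v)).$$

We need one operation on trees. Suppose that an arc $a$ is incident to $v$ and is not in the spanning tree $T$. The cycle in $T+a$ contains a second arc $e$ incident to $v$, and $T+a-e$ is a spanning tree. We call this operation *inserting $a$ at $v$*.

**Lemma 2.3.** *Let $H$ be a red-blue graph with $p\geqslant 2$ nodes that has a $q$-tree.*

(i) *If $2q\geqslant p-1$ and $v$ has maximum gain, then some optimal $q$-tree contains $r(v)$.*

(ii) *If $2q\leqslant p-1$ and $v$ has minimum gain, then some optimal $q$-tree contains $b(v)$.*

*Proof.* Interchanging the colors replaces $q$ by $p-1-q$ and negates the gains, so it suffices to prove (i). Let $T$ be an optimal $q$-tree. It has $\ell=p-1-q$ blue arcs, and $2\ell\leqslant p-1$.

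If $r(v)\in T$, we are done. Otherwise, insert $r(v)$ at $v$ to obtain $T'=T+r(v)-e$. If $e$ is red, then $c(r(v))\leqslant c(e)$, and $T'$ is the required tree.

Suppose that $e$ is blue. The $\ell-1$ blue arcs of $T'$, together with $r(v)$, have at most $2\ell<p$ endpoints. Hence some node $u$ is incident to none of these arcs. In particular, $b(u)\notin T'$. Insert $b(u)$ at $u$ to obtain $T''=T'+b(u)-e'$. By the choice of $u$, the arc $e'$ is red and differs from $r(v)$. Thus $T''$ is a $q$-tree containing $r(v)$. Because $e$ is a blue arc at $v$ and $e'$ is a red arc at $u$,

$$c(T'')-c(T)=\bigl[c(r(v))-c(e)\bigr]+\bigl[c(b(u))-c(e')\bigr]\leqslant -g(v)+g(u)\leqslant 0 .$$

Therefore $T''$ is optimal. ∎

### 2.3. A Strongly Polynomial Algorithm

Algorithm 1 applies Lemma 2.3 until one node remains. To *contract* an arc, we merge its endpoints and discard the resulting loops; all other arcs keep their identities, colors, and costs. The quantities $r$, $b$, and $g$ always refer to the current graph.

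**Algorithm 1.** Greedy construction of an optimal $q$-tree.

```
procedure GREEDYTREE(H, q)
  F = ∅;
  while H has more than one node do
    p = number of nodes of H;
    if 2q ≥ p − 1 then
      a = r(v) for a node v of maximum gain;
      q = q − 1;
    else
      a = b(v) for a node v of minimum gain;
    end if
    add a to F and contract a in H;
  end while
  return F;
end procedure
```

The time analysis uses the following published bounds.

- A minimum spanning tree of $G$ can be found deterministically in $O(m\alpha(m,n))$ time (Chazelle 2000).
- On $O(n)$ items, leftist heaps support insert, find-min, delete-min, and meld in $O(\log n)$ time each. Balanced search trees support insert, delete, find-min, and find-max within the same bound (Tarjan 1983).

**Theorem 2.4.** *For arbitrary real costs and any given integer $k\geqslant 0$, the incremental minimum spanning tree problem can be solved by one minimum spanning tree computation in $G$ and $O(n\log n)$ additional time. In particular, it can be solved deterministically in $O(m\alpha(m,n)+n\log n)$ time.*

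*Proof.* We run Algorithm 1 on $(H^0,k)$ and ignore the colors of the output.

*Correctness.* By Lemma 2.2, it suffices to show that the algorithm returns an optimal $q$-tree of any red-blue graph $H$ that has a $q$-tree. We use induction on the number of nodes, the case of one node being trivial. Let $a$ be the first arc selected, let $H'$ be the contracted graph, and let $q'$ be the updated value of $q$. Contraction keeps each color connected, so $H'$ is a red-blue graph. The map $T\mapsto T-a$ is a bijection from the $q$-trees of $H$ containing $a$ to the $q'$-trees of $H'$, and it subtracts $c(a)$ from every cost. By Lemma 2.3, the former set includes an optimal $q$-tree of $H$. Hence $H'$ has a $q'$-tree, the remaining iterations find an optimal one, and adding $a$ gives an optimal $q$-tree of $H$.

*Arcs needed.* Compute a minimum spanning tree $T^*$ of $G$. Each current node $v$ represents a set $S\subset N$, and its red arcs are the copies of the arcs of $G$ that leave $S$. If such an arc $e$ is not in $T^*$, then the cycle in $T^*+e$ contains another arc $e'$ leaving $S$. We have $c(e')\leqslant c(e)$, because $T^*+e-e'$ is a spanning tree. We may therefore always choose $r(v)$ from the red copy of $T^*$. Accordingly, we store only this copy and the blue copy of $T^0$, a total of $2(n-1)$ arcs.

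*Running time.* Label each node of $G$ with the current node that contains it. For each current node, keep a list of its members and two heaps of arcs ordered by cost, one for each color. Initially, each stored arc is in one heap at each of its endpoints. Keep the current nodes in a balanced search tree ordered by gain, which supplies the node $v$ in each iteration.

To contract an arc, relabel the members of the smaller of the two sets, join the lists, and meld the heaps of like color. Unless only one node remains, repeatedly delete the minimum of each melded heap as long as its endpoints have the same label. No arc leaving the new node is deleted, so the resulting minima are its arcs $r$ and $b$. For every other node, the incident arcs are unchanged, and hence so are $r$, $b$, and $g$. The search tree thus needs two deletions and one insertion.

A node of $G$ is relabeled at most $\log_2 n$ times, because its set at least doubles each time. Each of the $4(n-1)$ heap entries is inserted once and deleted at most once. Apart from this work, each of the $n-1$ iterations performs a constant number of heap and search tree operations. The time spent after computing $T^*$ is therefore $O(n\log n)$. ∎

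Because $\alpha(n,n)\geqslant 1$, Theorem 2.4 implies Theorem 2.6 of Şeref et al. (2009).

## 3. Conclusion

We have shown that an incremental minimum spanning tree can be built by $n-1$ greedy contractions, in $O(n\log n)$ time once an ordinary minimum spanning tree is known. A single exchange lemma justifies every contraction, with no multiplier, perturbation, or sequence of optimal swaps. Like the theorem of Şeref et al. (2009), our result concerns graphs and one given value of $k$. The counting step uses the fact that an arc has two endpoints. For general matroids, or for all values of $k$ at once, the methods of Gabow and Tarjan (1984) and Engel et al. (2017) remain the appropriate tools.
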